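# A Short Proof of the Decimation Theorem for Boltzmann Machines

Claude

*Autonomous unpublished manuscript*

**Abstract**

A node of a Boltzmann machine can be replaced by pairwise weights between its neighbours if it has at most three of them, and in general it cannot if it has more. We prove this decimation theorem of (Rüger 1997), including the formulas for the weights and the partition sum, from one ratio of four hyperbolic cosines. The sign symmetry of the ratio gives the decimation rule, and its monotonicity excludes all further rules. The only tool is the addition theorem for cosh. The proof also makes the words "in general" exact: a node can be decimated if and only if at most three of its weights are nonzero.

## 1 Introduction

Boltzmann machines (Ackley, Hinton, and Sejnowski 1985) are stochastic networks whose equilibrium distributions are those of Ising models. Exact transformations from statistical mechanics therefore apply to them, among these the star-triangle transformation (Onsager 1944; Fisher 1959). Decimation, the removal of a node without changing the joint distribution of the others, was used for learning in tree-like networks by (Saul and Jordan 1994). The main theorem of (Rüger 1997, Theorem 4.1) determines how far the technique reaches. It gives a rule for up to three neighbours and states that there is in general none for more.

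The original proof passes to relative probabilities, solves three linear equations, and substitutes back to find the partition sum. For four or more neighbours it observes that there are more equations than unknowns.

The shortest other route known to us is the Walsh expansion, which writes the logarithm of the summed-out Boltzmann factor as a polynomial in the neighbours' activations (Rojas, Valverde, and de Souza 2009; Strečka 2010). Terms of odd order vanish by symmetry (Marchetti and Wermuth 2016), so three neighbours produce only pair terms. For more neighbours a second argument must show that some higher coefficient is nonzero. An expansion for small weights, as in (Bulso and Roudi 2021), does this, and analyticity extends the conclusion to almost all weights.

We avoid higher-order coefficients altogether. Section 3 records three elementary properties of the expression for a *single* new weight. In Section 4 we show that this weight is forced, and that its forced value determines the absolute input which the removed node receives from its other neighbours. With one other neighbour this absolute input is constant, and decimation works. With two or more it varies, and decimation fails.

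## 2 The Boltzmann Machine

We use the setting of (Rüger 1997). A Boltzmann machine has nodes $0,\ldots,n$, a set $E$ of undirected edges between distinct nodes, and a real *effective weight* $v_{ab}=w_{ab}/T$ on each edge, where $T>0$ is the temperature. We put $v_{ab}=0$ for a missing edge. The bias node has activation $s_0=1$, and every other node has an activation $s_a\in\{-1,1\}$. The Boltzmann-Gibbs distribution is

$$P(s)=\frac1Z\exp\Big(\sum_{\{a,b\}\in E}v_{ab}s_as_b\Big),\tag{1}$$

where the *partition sum* $Z$ makes the total probability one.

## 3 The Cross Ratio

For real $x,y,z$ abbreviate

$$A=\cosh(x+y+z),\quad B=\cosh(x+y-z),\quad C=\cosh(x-y+z),\quad D=\cosh(x-y-z),$$

and define

$$J(x,y,z):=\frac14\log\frac{AB}{CD},\qquad K(x,y,z):=2\,(ABCD)^{1/4}.\tag{2}$$

**Lemma 3.1 (cross ratio).**

*(a) $J$ is odd in $x$, odd in $y$, and even in $z$. $K$ is even in each variable.*

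*(b) If $xy\neq0$ and $J(x,y,z)=J(x,y,z')$, then $|z|=|z'|$.*

*(c) $2\cosh(x+y+z)=K(x,y,z)\,\exp\big(J(x,y,z)+J(x,z,y)+J(y,z,x)\big)$.* □

*Proof.* The addition theorem gives $\cosh(p+z)\cosh(p-z)=\sinh^2p+\cosh^2z$, so

$$\frac{AB}{CD}=\frac{\sinh^2(x+y)+\cosh^2z}{\sinh^2(x-y)+\cosh^2z}.\tag{3}$$

(a) Negating $x$ or $y$ inverts (3), and negating $z$ leaves it unchanged. Each of these negations permutes $A,B,C,D$, and so preserves $K$.

(b) If $xy\ne0$, the two $\sinh^2$ terms differ, so (3) is strictly monotone in $\cosh^2z$.

(c) Take fourth roots in

$$A^4=ABCD\cdot\frac{AB}{CD}\cdot\frac{AC}{BD}\cdot\frac{AD}{BC}.\qquad\blacksquare$$

## 4 Decimatable Nodes

Let $a_1\neq0$ be a node with neighbours $a_2,\ldots,a_k$, which may include the bias node. Write $u_i:=v_{a_1a_i}$ and $t_i:=s_{a_i}$. We delete $a_1$ with its edges, give each pair of its neighbours an effective weight $\tilde v_{a_ia_j}$, and keep all other weights. Let $\tilde P$ and $\tilde Z$ be the distribution and the partition sum of the resulting machine. The *ansatz for decimation* requires

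$$\sum_{s_{a_1}=\pm1}P(s_{a_1},\tilde s)=\tilde P(\tilde s)\tag{4}$$

for every activation vector $\tilde s$ of the remaining nodes.

**Theorem 4.1 (decimation).**

*(i) For $k=4$, ansatz (4) is solved by the new effective weights*

$$v'_{a_2a_3}=J(u_2,u_3,u_4),\qquad v'_{a_2a_4}=J(u_2,u_4,u_3),\qquad v'_{a_3a_4}=J(u_3,u_4,u_2),\tag{5}$$

*installed according to (iii). The partition sums satisfy*

$$Z/\tilde Z=K(u_2,u_3,u_4).\tag{6}$$

*For $k\le3$ the same holds with the missing $u_i$ set to zero.*

*(ii) For $k>4$, ansatz (4) has no solution whenever at least four of the $u_i$ are nonzero.*

*(iii) For $k\le4$, the weights of (i) must be added to the existing ones, with missing edges inserted: every solution of (4) has $\tilde v_{a_ia_j}=v_{a_ia_j}+v'_{a_ia_j}$* (parallel rule). □

Written out with (2), Equations (5) and (6) are Equations (8)–(11) of (Rüger 1997). Part (ii) is stronger than the original, which asserts unsolvability only in general.

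*Proof.* Put $d_{ij}:=\tilde v_{a_ia_j}-v_{a_ia_j}$, and let $R(\tilde s)>0$ be the product of the factors $\exp(v_{ab}s_as_b)$ over the original edges not containing $a_1$. The two sides of (4) are $2R\cosh(\sum u_it_i)/Z$ and $R\exp(\sum d_{ij}t_it_j)/\tilde Z$. Two probability distributions are equal exactly when they are proportional. Hence (4) holds if and only if, for some constant $c$ and all $t$,

$$2\cosh\Big(\sum_{i=2}^k u_it_i\Big)=c\,\exp\Big(\sum_{2\le i<j\le k}d_{ij}t_it_j\Big),\tag{7}$$

and then $c=Z/\tilde Z$. Both sides of (7) are unchanged by $t\mapsto-t$. We may therefore let every $t_i$ take both signs, even if $a_i$ is the bias node.

(iii) For $k\le2$ there are no pairs of neighbours. For any $k\geq3$, suppose that (7) holds and fix the $t_i$ with $i\ge4$. Multiply the two instances of (7) with $t_2=t_3$ and divide by the two with $t_2=-t_3$. On the right everything cancels except $\exp(4d_{23})$, and the left is the cross ratio in (2). Thus

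$$d_{23}=J\Big(u_2,\,u_3,\,\sum_{i\ge4}u_it_i\Big)\qquad\text{for all }t.\tag{8}$$

For $k\le4$ this equals $v'_{a_2a_3}$, because $J$ is even in its last argument. The other pairs follow by renumbering.

(i) Insert $(x,y,z)=(u_2t_2,u_3t_3,u_4t_4)$ in Lemma 3.1(c). By Lemma 3.1(a), the signs drop out of $K$ and come out of the three $J$ terms as $t_2t_3$, $t_2t_4$, and $t_3t_4$. The result is (7) with $d_{ij}=v'_{a_ia_j}$ and $c=K(u_2,u_3,u_4)$. If $u_i=0$, the new weights at $a_i$ vanish by oddness, so the same identity covers $k\le3$.

(ii) Number the neighbours so that $u_2u_3u_4u_5\ne0$, and choose the $t_i$ with $i\ge5$ so that $r:=\sum_{i\ge5}u_it_i=\sum_{i\ge5}|u_i|>0$. If (4) had a solution, then (8) with $t_4=\pm1$ would give

$$J(u_2,u_3,r+u_4)=J(u_2,u_3,r-u_4).$$

Lemma 3.1(b) yields $|r+u_4|=|r-u_4|$, that is, $ru_4=0$. This is a contradiction. ■

**Corollary 4.2 (Saul and Jordan 1994).** *For $k=3$, the new weight satisfies $\tanh v'_{a_2a_3}=\tanh u_2\,\tanh u_3$.* □

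*Proof.* By (5) with $u_4=0$,

$$\exp(2v'_{a_2a_3})=\frac{\cosh(u_2+u_3)}{\cosh(u_2-u_3)}=\frac{1+\tanh u_2\tanh u_3}{1-\tanh u_2\tanh u_3}.\qquad\blacksquare$$

**Corollary 4.3 (exact criterion).** *The distribution obtained by summing out $a_1$ is that of some Boltzmann machine on the remaining nodes if and only if at most three weights at $a_1$, counting its bias weight, are nonzero.* □

*Proof.* Edges of weight zero do not affect (1). If at most three weights at $a_1$ are nonzero, discard its other edges and apply (i). Otherwise, join $a_1$ to each of its non-neighbours with weight zero. The ansatz then ranges over all Boltzmann machines on the remaining nodes, and (ii) excludes them all. ■

**Remark 4.4 (counting equations).** Any proof of (ii) must use some property of cosh. Give the removed node a standard Gaussian activation instead of a bipolar one. The left side of (7) becomes $\exp\big((\sum u_it_i)^2/2\big)$, and the numbers of equations and unknowns stay the same. Yet $d_{ij}=u_iu_j$ is a solution for every $k$, as is well known, cf. (Bulso and Roudi 2021). The count in the original proof therefore does not establish (ii) by itself. Lemma 3.1(b) supplies the missing property.

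## 5 Discussion

We have obtained all three parts of the decimation theorem from the fraction (3) and one cancellation. Unlike the original proof, the argument solves no linear system and needs no separate calculation for the partition sum or for small $k$.

The Walsh route needs the basis of monomials with its inversion formula, the vanishing of the odd coefficients, the evaluation of a fourth-order coefficient, and the fact that a nonzero analytic function is nonzero almost everywhere. For part (i) alone our saving is modest, since Lemma 3.1(c) is the three-variable expansion in a form that can be checked by cancelling. The main saving is in part (ii). It takes two values of the same function that gives the decimation rule, uses no calculus, and treats all $k>4$ at once. It also identifies the exceptional weights, which the analytic argument leaves undetermined.

Several ingredients are classical. Formulas (5) and (6) are the star-triangle relation, cf. (Baxter 1982, Section 6.4). Absorbing activations into weights is the gauge transformation of spin-glass theory, cf. (Nishimori 2001). The quotient leading to (8) is the conditional odds ratio, whose constancy as a criterion for the absence of higher interactions goes back to (Bartlett 1935). It was used to extract the couplings of restricted Boltzmann machines by (Beentjes and Khamseh 2020). Our contribution is to put this ratio in the form (3), where its symmetry and its monotonicity give the two halves of the theorem. We know of no earlier statement of Corollary 4.3, although so elementary a fact may have been noticed before.

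The algorithms of (Rüger 1997) rest on exactly the formulas proved here. If successive decimations reduce a machine to its bias node, its partition sum is the product of the $n$ factors (6). Corollary 4.3 shows that no special choice of nonzero weights permits an exact single-node step beyond those already in use.
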